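\documentclass{amsart}
\usepackage{amssymb,hyperref}
\newcommand{\A}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\|#1\|_{\rm av}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[When the square root is real]{When the Square Root Is Real: The Exact Error of PhaseLift for Coded Diffraction Patterns with Phase Masks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Huang, Wen and Zhang bounded the error of PhaseLift for coded diffraction patterns (CDP) by the square root of the noise level. For their masks, which modulate amplitude, the error is now known to be linear up to logarithms. We ask whether the square root can ever be the true error, and show that it can for pure phase masks. For a signal with one bright pixel and a small fraction $\eps$ of its energy spread over the others, we compute the limiting error exactly, under both adversarial and Gaussian noise. Above a critical number of masks, $L\sim4/\eps^2$, both errors are linear for small noise. At the critical number, the adversarial error follows a square-root law and the Gaussian error a $2/3$-power law. For signals in which no pixel has more than half of the energy, we determine the adversarial error from $O(\log^2n)$ masks up to absolute constants, including its crossover from square-root to linear behavior.
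\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem setup}
Let $x_0\in\C^n$ be a unit vector indexed by $\mathbb Z_n$, and let $X_0=x_0x_0^*$. Given masks $d_1,\dots,d_L\in\C^n$, put $a_{k,l}(t)=d_l(t)\omega^{kt}$, where $\omega=\exp(2\pi{\rm i}/n)$. The CDP model consists of the $m=nL$ intensities
\[
y=\A(X_0)+w,\qquad \A(X)=\{a_{k,l}^*Xa_{k,l}\}_{k\in\mathbb Z_n,\,1\le l\le L}.
\]
We measure the noise by its average size $\av w=\|w\|_2/\sqrt m$. When $\av w\le\eta$, PhaseLift estimates $X_0$ by
\begin{equation}\label{P}
\min_{X\succeq0}\ \tr X\quad\text{subject to}\quad\av{\A(X)-y}\le\eta .
\end{equation}
For random noise, \cite{HWZ} also studies
\begin{equation}\label{LS}
\min_{X\succeq0}\ \av{\A(X)-y}\quad\text{subject to}\quad\tr X\le1 .
\end{equation}
The best possible error bound for \eqref{P} is
\[
\cE(x_0,\eta)=\sup\{\|\hat X-X_0\|:\ \av w\le\eta,\ \hat X\text{ solves }\eqref{P}\}.
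\]
Here $\|\cdot\|$ is the operator norm. By Lemma \ref{le:min}, the Frobenius error is larger by a factor of at most $\sqrt2$. Our question is the following.

\emph{Can the error of PhaseLift really behave like the square root of the noise level, and if so, for which signals and how many masks?}

\subsection{Motivation}
Soltanolkotabi \cite{Sol} conjectured an error of order $\eta$ for CDP. Huang, Wen and Zhang \cite{HWZ} proved
\begin{equation}\label{HWZ}
\cE(x_0,\eta)\le C\sqrt{\eta\log n}\qquad\text{for }L\ge C\log^2n .
\end{equation}
Their square root comes from a $2\times2$ minor of the solution, that is, from the curvature of the semidefinite cone. Cai, Jin, Wu and Xia \cite{CJWX} then proved $\cE(x_0,\eta)\le C\eta\log^2n$ for $L\asymp\log n$. This suggests that the square root belongs to the proof of \eqref{HWZ} and not to PhaseLift.

Both papers assume that the mask entries satisfy $\E|d|^4=2(\E|d|^2)^2$. This excludes a phase plate, for which $|d|=1$. With a phase plate the data see the diagonal of $X$ only through its trace, and positivity has to supply the rest. We show that the curvature of the cone can then determine the error, down to its leading constant.

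\subsection{Related work}
\subsubsection{Independent measurements}
For Gaussian vectors the error is linear in the noise \cite{CL}. Krahmer and Liu \cite{KL} and Krahmer and St\"oger \cite{KS} extended this to vectors with independent unimodular entries, provided that the signal is flat. In the complex case their condition is $\|x_0\|_\infty\le1/81$.

Recovering a matrix from all of its off-diagonal entries by trace minimization is minimum trace factor analysis, which is dual to ellipsoid fitting \cite{SCPW}. The threshold for fitting independent random points was found for approximate fits in \cite{BM} and for exact fits in \cite{CPTX,KSo,MW}. Our Lemma \ref{le:W} solves a fitting problem for dependent points at the least possible trace. The plan of building an approximate fit and then repairing it comes from that literature.

\subsubsection{Structured measurements}
For masks of varying modulus, exact recovery was proved with $O(\log^4n)$ masks in \cite{CLS}, with $O(\log^2n)$ in \cite{GKK}, and with $O(\log n)$ in \cite{HL}. The best noise bound we know is that of \cite{CJWX}. For blind deconvolution, Krahmer and St\"oger \cite{KS2} showed that small noise can be amplified by a dimension factor. Kostin, Krahmer and St\"oger \cite{KKS} proved a square-root upper bound for that problem, which is the model for \eqref{HWZ}. We know of no earlier exact asymptotic formula for the error of PhaseLift from CDP.

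\subsection{Our contributions}
The following assumption is in force throughout.

\begin{assumption}\label{as:mask}
The entries $d_l(t)$ are independent and uniform on the unit circle.
\end{assumption}

Our two main theorems concern a weak, spread object next to a bright pixel.

\begin{assumption}\label{as:sig}
The signal is $x_0=\sqrt{1-\eps}\,e_0+\sqrt\eps\,v$, where $v$ is a deterministic unit vector with $v_0=0$. For fixed $c,\kappa>0$, as $n\to\infty$,
\[
n^{-1/2+c}\le\eps\le n^{-c},\qquad\|v\|_\infty^2=o(\eps),\qquad\frac{2}{\eps\sqrt L}\to\kappa .
\]
\end{assumption}

Thus $L$ may grow like any power of $n$ with exponent strictly between $0$ and $1$. For $\zeta\ge0$ define
\begin{equation}\label{Phi}
\Phi(\kappa,\zeta)=\max\Big\{\xi\in[0,1):\ \frac{\xi}{1-\xi}\le\kappa\xi+\zeta\Big\}.
\end{equation}
This is the larger root of $\kappa\xi^2+(1-\kappa+\zeta)\xi-\zeta=0$.

\begin{theorem}[Adversarial noise]\label{th:adv}
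Let Assumption \ref{as:sig} hold and fix $\delta\in(0,1)$. With probability tending to one, for all $0\le\zeta\le1/\delta$,
\[
(1-\delta)\,\Phi\big((1-\delta)\kappa,(1-\delta)\zeta\big)\le\cE(x_0,\eps\zeta)\le\Phi\big((1+\delta)\kappa,(1+\delta)\zeta\big).
\]
In particular, $\cE(x_0,\eps\zeta)\to\Phi(\kappa,\zeta)$ in probability for each fixed $\zeta\ge0$.
\end{theorem}

\begin{remark}
As $\zeta=\eta/\eps$ tends to zero,
\[
\Phi(\kappa,\zeta)\sim\begin{cases}\zeta/(1-\kappa),&\kappa<1,\\ \sqrt\zeta,&\kappa=1,\\ 1-1/\kappa,&\kappa>1.\end{cases}
\]
So the limiting error follows a square-root law exactly when $L\sim4/\eps^2$. If $\kappa<1$, noiseless recovery is exact, but noise is amplified by a factor of order $1/\eps$, which can be as large as $n^{1/2-c}$. If $\kappa>1$, recovery fails without noise. The failure is due to the relaxation, since $O(\log^2n)$ masks already determine $x_0$ (Remark \ref{re:id}).
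\end{remark}

Like the bounds in \cite{HWZ,CJWX}, the quantity $\cE$ covers all minimizers. In our extremal examples the minimizer need not be unique, and we do not claim that every minimizer is far from $X_0$. Under Gaussian noise, all minimizers have the same limiting error.

\begin{theorem}[Gaussian noise]\label{th:gau}
Let Assumption \ref{as:sig} hold with $\kappa\le1$. Fix $\zeta>0$, and let $w\sim\mathcal N(0,\eps^2\zeta^2I_m)$ be independent of the masks. Let $\Theta(\kappa,\zeta)$ be the unique $\xi\in(0,1)$ with
\begin{equation}\label{Theta}
\zeta^2=\frac{\xi^2}{(1-\xi)^2}\Big(\frac1{\kappa^2(1-\xi)^4}-1\Big).
\end{equation}
Then $\|\hat X-X_0\|\to\Theta(\kappa,\zeta)$ in probability, uniformly over the solutions $\hat X$ of \eqref{LS} and the solutions of \eqref{P} with $\eta=\av w$.
\end{theorem}

\begin{remark}
As $\zeta\to0$, we have $\Theta(\kappa,\zeta)\sim\kappa\zeta/\sqrt{1-\kappa^2}$ for $\kappa<1$, and $\Theta(1,\zeta)\sim(\zeta/2)^{2/3}$. Random noise therefore changes the critical exponent from $1/2$ to $2/3$.
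\end{remark}

These exponents describe the limit curves, so $n\to\infty$ is taken before $\zeta\to0$. Our last theorem exhibits the square root at finite $n$, with the number of masks used in \eqref{HWZ}. Let $\rho(x_0)$ be the Euclidean norm of $x_0$ after its two largest entries are deleted, and set $\eta/0=\infty$.

\begin{theorem}\label{th:flat}
There are absolute constants $C_0,c_0>0$ such that the following holds for $n\ge C_0$ and $L\ge C_0\log^2n$. With probability at least $1-1/n$, for all unit $x_0$ with $\|x_0\|_\infty^2\le1/2$ and all $\eta\in[0,1]$,
\[
\cE(x_0,\eta)\le C_0\min\{\sqrt\eta,\ \eta/\rho(x_0)\}.
\]
For each such $x_0$, with probability at least $1-C_0/L$, the reverse inequality holds for all $\eta\in[0,1]$ with $c_0$ in place of $C_0$.
\end{theorem}

\subsection{Notations}
We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\ip{Y,Z}=\tr(YZ)$ for Hermitian matrices. The matrix $Z^\circ$ is $Z$ with its diagonal set to zero, so $\|Z^\circ\|_*\le2\|Z\|_*$. The symbol $\avg$ denotes the average over $(k,l)$, and $(r,r')=\avg r_{k,l}r'_{k,l}$. We put $\A^*(r)=\sum r_{k,l}a_{k,l}a_{k,l}^*$. The constant $C$ may change from line to line, and ``whp'' means with probability tending to one.

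\subsection{Organization}
Section \ref{s2} states the lemmas we need, including a dual certificate and a matching primal construction. Section \ref{s3} proves the theorems, and Section \ref{s4} discusses what remains open. The probabilistic lemmas are proved in the appendix.

\section{Preliminaries}\label{s2}
Let $\cR=\{r\in\R^m:\sum_kr_{k,l}=0\text{ for every }l\}$. For each $l$, the vectors $a_{k,l}/\sqrt n$ form an orthonormal basis. Each $a=a_{k,l}$ has independent uniform unimodular entries. Hence, for Hermitian $Z$,
\begin{equation}\label{basic}
\A(Z)=(\tr Z)\one+\A(Z^\circ),\quad\A(Z^\circ)\in\cR,\quad\E[(a^*Za)aa^*]=(\tr Z)I+Z^\circ .
\end{equation}
Also, $\A^*$ maps $\cR$ to matrices with zero diagonal.

\subsection{Minimizers and off-diagonal injectivity}

\begin{lemma}\label{le:min}
Let $X\succeq0$ and $Z=X-X_0$.
\begin{itemize}
\item[(a)] If $\tr Z\le0$, then $\|Z\|\le1$ and $\|Z\|_*\le2\|Z\|$.
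\item[(b)] If $X$ solves \eqref{P} and $\av w\le\eta$, then $-2\eta\le\tr Z\le0$ and $\av{\A(Z^\circ)}\le2\eta$. If also $\eta<1/2$, then $X$ has the smallest residual among positive semidefinite matrices of the same trace, and
\begin{equation}\label{one}
\av{\A(Z^\circ)}\le\eta\,(1+4\av{\A(X_0^\circ)}).
\end{equation}
\item[(c)] If $\av{\A(Z)+\eta\one}\le\eta$, then $\cE(x_0,\eta)\ge\|Z\|$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $Z\succeq-X_0$, it has at most one negative eigenvalue, which is at least $-1$. Its modulus is at least the sum of the positive eigenvalues.

(b) As $X_0$ is feasible, $\tr Z\le0$ and $\av{\A(Z)}\le2\eta$. The first claim follows from \eqref{basic}. Now let $\eta<1/2$, so that $T=\tr X>0$. A matrix of trace $T$ with a smaller residual could be scaled down slightly and stay feasible, which is impossible. So $p=\A(X)$ is the projection of $y$ onto a convex set containing $q=T\A(X_0)$, and $\av{p-q}^2\le(y-q,p-q)$. Here
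\[
p-q=\A(Z^\circ)+(1-T)\A(X_0^\circ)\perp\one,\qquad y-q=w+(1-T)(\one+\A(X_0^\circ)).
\]
Thus $\av{p-q}\le\eta+2\eta\av{\A(X_0^\circ)}$, which gives \eqref{one}.

(c) Take $w=\A(Z)+\eta\one$, so that $y=\A(X)+\eta\one$ and $X$ is feasible. Averaging the residual of any feasible $X'$ gives $|\tr X'-\tr X-\eta|\le\eta$. Hence $X$ is a minimizer.
\end{proof}

\begin{lemma}\label{le:off}
Let $1/n\le\delta<1$ and $L\ge C\delta^{-8}\log^2n$. With probability at least $1-1/n$, every Hermitian $Z$ satisfies
\[
\|Z^\circ\|\le C\delta^{-1}\av{\A(Z^\circ)}+\delta\|Z^\circ\|_* .
\]
\end{lemma}

\subsection{Dual certificates and positive backgrounds}
In this subsection Assumption \ref{as:sig} holds. Put
\[
H=(vv^*)^\circ,\qquad H'=e_0v^*+ve_0^*,\qquad P=I-e_0e_0^*-vv^* .
\]
Parseval's identity gives $\av{\A(H')}\le2$. Let $g\sim\mathcal N(0,I_m)$ be independent of the masks, and let $g^\circ$ be its projection onto $\cR$. For a fixed $\theta\in[0,\pi/2]$, define $\lambda=\lambda_\theta\in\cR$ and the zero-diagonal matrix $S$ by
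\begin{equation}\label{lam}
\lambda=\cos\theta\,\A(H)-\sin\theta\,g^\circ,\qquad\frac1m\A^*(\lambda)=\cos\theta\,H+\frac S{\sqrt L}.
\end{equation}

\begin{lemma}\label{le:dual}
Whp, $\av\lambda=1+o(1)$, $(\lambda,g^\circ)=-\sin\theta+o(1)$, and
\[
\|S\|\le3,\qquad\|PSP\|\le2+o(1),\qquad\|m^{-1}\A^*\A(H')-H'\|\le L^{-1/3}.
\]
\end{lemma}

The next lemma says that a diffuse positive background of trace about $\sqrt L/2$ can cancel $\lambda$ in all the patterns at once. The constant $2$ here matches the one in Lemma \ref{le:dual}, which is why our upper and lower bounds meet.

\begin{lemma}\label{le:W}
Fix $\delta>0$. Whp there is $W\succeq0$ with
\[
\A(W^\circ)=-\lambda,\qquad\tr W\le(1+\delta)\sqrt L/2,\qquad\|W\|\le1 .
\]
\end{lemma}

Lemmas \ref{le:off}--\ref{le:W} are proved in Appendix \ref{app}.

\section{Proof of Main Results}\label{s3}
We first derive two consequences of Section \ref{s2} under Assumption \ref{as:sig}. They hold whp for each fixed $\theta$. The notation $o(\xi+\zeta)$ means at most $\xi+\zeta$ times a null sequence that does not depend on $X$ or $\zeta$. We write $\beta(\xi)=\xi/(1-\xi)$.

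\begin{lemma}\label{le:up}
Let $\zeta\ge0$ be bounded. Suppose that $X\succeq0$ and that $Z=X-X_0$ satisfies $\tr Z\le0$ and $\av{\A(Z^\circ)}\le3\eps\zeta$. Put $\xi=\|Z\|$. Then $\xi$ is bounded away from $1$, and
\begin{equation}\label{key}
\eps^{-1}(\lambda_\theta,\A(Z^\circ))\ge\beta(\xi)\cos\theta-\kappa\xi-o(\xi+\zeta).
\end{equation}
\end{lemma}

\begin{proof}
We have $\|Z\|_*\le2\xi$. Lemma \ref{le:off} with $\delta=\eps^{1/5}$ gives $\|Z^\circ\|=o(\xi+\zeta)$. Let $b=-Z_{00}$ and $Z'=Z+be_0e_0^*$. Then
\[
\|Z'e_0\|_2\le\|Z^\circ\|,\qquad\|Z'v\|_2\le\|Z^\circ\|+\|v\|_\infty\|Z\|_* .
\]
Since $I-P$ has rank two and $Px_0=0$, it follows that
\[
Z=-be_0e_0^*+PXP+N,\qquad\|N\|_*=o(\xi+\zeta).
\]
Taking traces gives $0\le\tr(PXP)\le b+\|N\|_*$. Hence $b\le\xi\le b+3\|N\|_*$. As $S_{00}=0$, Lemma \ref{le:dual} yields $\ip{S,Z}\ge-2\xi-o(\xi+\zeta)$. By \eqref{lam},
\begin{equation}\label{k1}
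(\lambda_\theta,\A(Z^\circ))\ge\cos\theta\,\ip{H,Z}-\eps\big(\kappa\xi+o(\xi+\zeta)\big).
\end{equation}

As in \cite{HWZ}, we now use a $2\times2$ minor, here $X_{00}\,v^*Xv\ge|v^*Xe_0|^2$. We have $X_{00}=1-\eps-b$, $v^*Xv=\eps+v^*Zv$ and $v^*Xe_0=\sqrt{\eps(1-\eps)}+v^*Ze_0$. Therefore
\[
X_{00}\,v^*Zv\ge\eps b-\sqrt\eps\,|\ip{H',Z}| .
\]
The last bound of Lemma \ref{le:dual} gives $|\ip{H',Z}|\le6\eps\zeta+2L^{-1/3}\xi=\sqrt\eps\,o(\xi+\zeta)$. Also $|v^*Zv-\ip{H,Z}|\le\|v\|_\infty^2\|Z\|_*=o(\eps\xi)$. Thus
\begin{equation}\label{k2}
X_{00}\ip{H,Z}\ge\eps\big(\xi-o(\xi+\zeta)\big),\qquad0\le X_{00}=1-\xi+o(1).
\end{equation}
By \eqref{k1} with $\theta=0$, we have $\ip{H,Z}\le C\eps$. So \eqref{k2} keeps $\xi$ away from $1$. Dividing by $X_{00}$ gives $\ip{H,Z}\ge\eps(\beta(\xi)-o(\xi+\zeta))$, and we insert this in \eqref{k1}.
\end{proof}

\begin{lemma}\label{le:low}
Fix $\delta,b_0\in(0,1)$ and $K>0$. For all $0\le b\le b_0$ and $0\le\alpha\le K\eps b$, there is $X\succeq0$ with $\tr X=1-\alpha$, $\|X-X_0\|\ge(1-\delta)b$, and
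\[
\A((X-X_0)^\circ)=\eps\beta(b)\A(H)-(1-\delta)\eps\kappa b\,\lambda_\theta .
\]
\end{lemma}

\begin{proof}
Let $z=\sqrt{(1-\eps)(1-b)}\,e_0+\sqrt{\eps/(1-b)}\,v$. Then
\[
zz^*=X_0-(1-\eps)b\,e_0e_0^*+\eps\beta(b)vv^* .
\]
With $W$ from Lemma \ref{le:W}, put
\[
X=zz^*+(1-\delta)\eps\kappa b\,W+\gamma I/n,
\]
where $\gamma$ is chosen so that $\tr X=1-\alpha$. The middle term has trace at most $(1-\delta^2+o(1))b$. So $0\le\gamma\le b$ for large $n$, and $X\succeq0$. Finally, $(X-X_0)_{00}\le-(1-\eps)b+\eps\kappa b+b/n$.
\end{proof}

\subsection{Proof of Theorem \ref{th:adv}}
Take $\theta=0$ and $\eta=\eps\zeta$. Since $X_0^\circ=\sqrt{\eps(1-\eps)}H'+\eps H$, we have $\av{\A(X_0^\circ)}=o(1)$. By \eqref{one}, every solution of \eqref{P} then satisfies $\av{\A(Z^\circ)}\le(1+o(1))\eps\zeta$. The Cauchy--Schwarz inequality and \eqref{key} give
\[
\beta(\xi)\le\kappa\xi+\zeta+o(\xi+\zeta)\le(1+\delta)(\kappa\xi+\zeta).
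\]
This is the upper bound.

For the lower bound, let $b=\Phi((1-\delta)\kappa,(1-\delta)\zeta)$, so that $\beta(b)=(1-\delta)(\kappa b+\zeta)$. Then $b\le\Phi(\kappa,1/\delta)<1$, and $\zeta\le Kb$ for a constant $K=K(\kappa,\delta)$. Apply Lemma \ref{le:low} with $\alpha=\eta$. The resulting $X$ satisfies
\[
\A(X-X_0)+\eta\one=\A((X-X_0)^\circ)=(1-\delta)\eta\,\lambda_0 .
\]
Since $\av{\lambda_0}=1+o(1)$, Lemma \ref{le:min}(c) gives $\cE(x_0,\eta)\ge(1-\delta)b$. \qed

\subsection{Proof of Theorem \ref{th:gau}}
Write $w=\eps\zeta g$ and define
\[
h(\xi)=\sqrt{\zeta^2+\beta(\xi)^2}-\kappa\xi,\qquad J(X)=\av{\eps^{-1}\A((X-X_0)^\circ)-\zeta g^\circ}.
\]
The function $h$ is strictly convex on $[0,1)$, has $h'(0)<0$, and tends to infinity at $1$. The equation $h'=0$ is \eqref{Theta}, so $\Theta$ is its unique minimizer.

For either program, $Z=\hat X-X_0$ satisfies $\tr Z\le0$ and $\av{\A(Z)}\le2\av w\le3\eps\zeta$ whp. Moreover, $\hat X$ has the smallest residual among positive semidefinite matrices of its trace. By \eqref{basic}, it minimizes $J$ among them.

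Let $\xi=\|Z\|$ and fix $\delta\in(0,1)$. Pairing with $\lambda_\theta$ and using Lemmas \ref{le:dual} and \ref{le:up}, we get
\[
J(\hat X)\ge\beta(\xi)\cos\theta+\zeta\sin\theta-\kappa\xi-o(1).
\]
Since $\beta(\xi)$ is bounded, a fine enough finite grid of angles gives $J(\hat X)\ge h(\xi)-\delta$ whp.

Next choose $R$ and $\theta$ with $(\beta(\Theta),\zeta)=R(\cos\theta,\sin\theta)$. Then $R\ge\kappa\Theta$, because $\kappa\le1$. Apply Lemma \ref{le:low} with $b=\Theta$ and $\alpha=1-\tr\hat X\le3\eps\zeta$. It gives a competitor $X$ of the same trace with
\[
J(X)=\big(R-(1-\delta)\kappa\Theta\big)\av{\lambda_\theta}\le h(\Theta)+\delta+o(1).
\]
Hence $h(\xi)\le h(\Theta)+3\delta$ whp, for all minimizers at once. As $\delta$ is arbitrary, $\xi\to\Theta$. \qed

\subsection{Proof of Theorem \ref{th:flat}}
Write $x=x_0$ and $\rho=\rho(x_0)$. We first note that
\begin{equation}\label{rank2}
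\|Y^\circ\|_*\le8\|Y^\circ\|\qquad\text{if }\operatorname{rank}Y\le2 .
\end{equation}
Indeed, $Y^\circ=4\E[\Pi Y(I-\Pi)]$, where $\Pi$ projects onto a uniformly random set of coordinates. Each matrix $\Pi Y(I-\Pi)=\Pi Y^\circ(I-\Pi)$ has rank at most two and norm at most $\|Y^\circ\|$.

\emph{Upper bound.} Let $Z=\hat X-X_0$, $Z_\perp=(I-X_0)Z(I-X_0)\succeq0$ and $\tau=\tr Z_\perp$. We use the polygon construction familiar from factor analysis \cite{SCPW}. Since $|x_t|^2\le1/2$ for all $t$, there are unimodular $\epsilon_t$ with $\sum\epsilon_t|x_t|^2=0$. The vector $u=(\epsilon_tx_t)$ is orthogonal to $x$, and $uu^*-X_0$ has zero diagonal. Hence
\[
\tau\le\tau+u^*Zu=\tr Z+\ip{uu^*-X_0,Z^\circ}\le2\|Z^\circ\| .
\]
Applying \eqref{rank2} to $Z-Z_\perp$ gives $\|Z^\circ\|_*\le8\|Z^\circ\|+18\tau\le44\|Z^\circ\|$. Lemma \ref{le:off} with $\delta=1/88$ now yields $\|Z^\circ\|+\tau\le C\eta$. Therefore
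\[
\|Z\|_F^2\le2-2x^*\hat Xx=2(\tau-\tr Z)\le C\eta .
\]

Suppose now that $\rho>0$, and fix an index $t$. Sort the other indices by decreasing modulus of $x$, and assign them alternately to sets $A$ and $B$. The restrictions of $x$ to these sets have norms $\rho_A\ge1/2$ and $\rho_B\ge\rho/\sqrt2$. The vector $p_A=\rho_Ae_t-\bar x_tx_A/\rho_A$ is orthogonal to $x$ and has norm at most one, and the same holds for $p_B$. Thus
\[
\rho_A\rho_B|Z_{tt}|=|p_A^*(Z-Z^\circ)p_B|\le\tau+\|Z^\circ\|\le C\eta .
\]
This gives $\|Z\|\le C\eta/\rho$.

\emph{Lower bound.} The quantity $\av{\A(X_0)}^2$ is an average of $L$ independent variables with mean at most $2$ and bounded variance. So it is at most $4$ with probability at least $1-C/L$. On this event $\av{\one-\A(X_0)/4}^2\le3/4$.

Let $x_i,x_j$ be the two largest entries, with $|x_i|\ge|x_j|$, and let $x'$ be the rest of $x$. Put $q=x_ie_i-x_je_j$ and, for $s\ge0$,
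\begin{align*}
Y_s&=(x+sq)(x+sq)^*-X_0\\
&=2s(|x_i|^2e_ie_i^*-|x_j|^2e_je_j^*)+s(x'q^*+qx'^*)+s^2qq^* .
\end{align*}
We have $0\le|x_i|^2-|x_j|^2\le\rho^2$ and $|a_{k,l}^*q|\le\sqrt2$. By Parseval's identity, $\av{\A(Y_s)}\le5s\rho+2s^2$. This is at most $\eta/8$ for $s\le s_0=\min\{\sqrt\eta,\eta/\rho\}/50$.

Since $\sqrt3/2+1/8<1$, Lemma \ref{le:min}(c) applies to $(1-\eta/4)(X_0+Y_s)$ for all $s\in[0,s_0]$. The choice $s=0$ gives $\cE\ge\eta/4$, which suffices if $\rho>1/2$. If $\rho\le1/2$, then $\|Y_{s_0}\|\ge2s_0|x_i|^2\ge3s_0/4$. So one of the choices $s=0$ and $s=s_0$ has error at least $s_0/4$. \qed

\begin{remark}\label{re:id}
On the event of the upper bound, Lemma \ref{le:off} and \eqref{rank2} show that $\A(zz^*)=\A(xx^*)$ forces $(zz^*)^\circ=(xx^*)^\circ$, for any $x$ and $z$. If $x$ has at least three nonzero entries, this implies $zz^*=xx^*$.
\end{remark}

\section{Discussions}\label{s4}
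For phase masks, a square-root error occurs in two ways. It holds with $O(\log^2n)$ masks near signals made of two equal pixels. It is also the critical law for signals with one bright pixel, where Gaussian noise replaces it by a $2/3$ power.

Several questions remain. We have not found the width of the critical window around $L=4/\eps^2$, nor treated $L=n^{o(1)}$ or $L=n^{1-o(1)}$ in Theorems \ref{th:adv} and \ref{th:gau}. Our proofs use uniform phases, and it would be useful to cover masks with finitely many phase levels. Finally, masks with a small amplitude variation should interpolate between our error curves and the linear bound of \cite{CJWX}.

\appendix
\section{Proof of auxiliary lemmas}\label{app}

\subsection{Proof of Lemma \ref{le:off}}
We use a uniform law for the empirical characteristic function. Laws of this kind were proved for Hadamard transforms with Gaussian masks in \cite{CN}. Write $a=a_{k,l}$ and put
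\[
\chi_u=\exp({\rm i}\operatorname{Re}a^*u),\qquad\varphi(u)=\E\chi_u,\qquad\Delta=\sup_{\|u\|_2\le2}|\avg\chi_u-\varphi(u)| .
\]
Note that $\varphi(u)$ does not depend on $(k,l)$.

\emph{Step 1: reduction to $\Delta$.} For $0<h\le1$ let
\[
\psi_h(z)=2h^{-2}\big(2-\cos(h\operatorname{Re}z)-\cos(h\operatorname{Im}z)\big).
\]
Then $0\le\psi_h\le8h^{-2}$ and $0\le|z|^2-\psi_h(z)\le h^2|z|^4$. For unit vectors $u,p$, put $\psi=\psi_h(a^*u)$ and $\psi'=\psi_{h^2}(a^*p)$. Both $\psi'$ and $\psi\psi'$ are combinations of characters $\chi_q$ with $\|q\|_2\le2$. Their coefficients have total modulus at most $8h^{-4}$ and $64h^{-6}$, respectively.

Since $\avg|a^*p|^2=1$ exactly, the nonnegative quantity $|a^*p|^2-\psi'$ has average at most $2h^4+8\Delta h^{-4}$. It follows that
\[
\big|\avg(\psi|a^*p|^2)-\E|a^*u|^2|a^*p|^2\big|\le C_1(h^2+\Delta h^{-6})
\]
for an absolute constant $C_1\ge1$. Take $h^2=\delta/(2C_1)$. If $\Delta\le h^8$, then \eqref{basic} gives $\|m^{-1}\A^*(\psi)-I-(uu^*)^\circ\|\le\delta$. Pairing with $Z^\circ$ yields
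\[
|u^*Z^\circ u|\le8h^{-2}\av{\A(Z^\circ)}+\delta\|Z^\circ\|_* ,
\]
which is the claim.

\emph{Step 2: the bound on $\Delta$.} Round the real and imaginary parts of $u$ toward zero to multiples of $n^{-K}$. This changes $\avg\chi_u-\varphi(u)$ by at most $4n^{1-K}$, which is at most $h^8/2$ for a large absolute constant $K$.

Let $p,q$ be grid vectors of norm at most $2$, with disjoint supports of size at most $s$. There are at most $n^{Cs}$ such pairs. Given the mask entries on the support of $p$, the variable $\avg\chi_p(\chi_q-\varphi(q))$ has mean zero. By Parseval's identity, it is $\|q\|_\infty/\sqrt L$-Lipschitz in the remaining phase angles. A uniform angle is a Lipschitz image of a Gaussian variable. So Gaussian concentration and a union bound give, with probability at least $1-1/n$,
\[
|\avg\chi_p(\chi_q-\varphi(q))|\le C\|q\|_\infty\sqrt{s\log n/L}\qquad\text{for all }s,p,q.
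\]
Write a grid vector as $u=\sum_{j\ge0}u_j$, where $u_j$ holds the entries whose rank by decreasing modulus lies in $[2^j,2^{j+1})$. Then
\[
\chi_u-\varphi(u)=\sum_j\chi_{u_0+\dots+u_{j-1}}\big(\chi_{u_j}-\varphi(u_j)\big)\prod_{i>j}\varphi(u_i).
\]
For $j\ge1$ we have $2^j\|u_j\|_\infty^2\le2\|u_{j-1}\|_2^2$, so $\sum_j2^{j/2}\|u_j\|_\infty\le C\sqrt{\log n}$. Therefore $\Delta\le C\log n/\sqrt L+h^8/2\le h^8$. \qed

\subsection{Moment tools and a covariance computation}
From now on Assumption \ref{as:sig} holds, and $\mu=\|v\|_\infty^2$. For large $n$ we have $1/n\le\mu\le n^{-c}$ and $n^{2c}/C\le L\le Cn^{1-2c}$. We call $(d_l,g_{\cdot,l})$ the $l$th block, and write $\E_l$ for integration over it.

For deterministic $y\ge0$, write $F\prec y$ if $(\E|F|^p)^{1/p}\le n^{o(1)}y$ for every fixed $p$, uniformly in any indices. This relation is preserved by products, by conditional expectations, and by maxima over polynomially many terms. It implies $|F|\le n^\alpha y$ whp for each $\alpha>0$. We use three known facts.

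\smallskip
(F1) If $F$ is a polynomial of bounded degree in the mask entries, their conjugates and $g$, then $F\prec(\E|F|^2)^{1/2}$. This is hypercontractivity \cite{Nel,Wei}. By Minkowski's inequality, it extends to Euclidean norms of vectors of such polynomials.

\smallskip
(F2) Let $K_B$ be $n\times n$ random matrices indexed by sets $B\subset\{1,\dots,L\}$ of bounded size. Suppose that $K_B$ depends only on the blocks in $B$, that $\E_lK_B=0$ for $l\in B$, and that $\|K_B\|\prec y_B$. Then $\|\sum K_B\|\prec(\sum y_B^2)^{1/2}$.

To see this, let $\|X\|_p=(\E\tr|X|^p)^{1/p}$ with $p\ge2$. By \cite{RX}, $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$ whenever $\E[Y|X]=0$. Splitting the sum according to whether $l\in B$, for each $l$ in turn, gives $\|\sum K_B\|_p^2\le\sum(p-1)^{|B|}\|K_B\|_p^2$. Now take $p$ large.

\smallskip
(F3) Let $X$ be a sum of independent centered Hermitian $n\times n$ matrices, each of norm at most $R$. Put $\sigma^2=\|\E X^2\|$ and $\nu^2=\sup_{\|M\|_F=1}\E|\tr(MX)|^2$. With probability at least $1-2/n$,
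\[
\|X\|\le2\sigma+C\big(\sqrt{\nu\sigma}\log^{3/4}n+\nu\log^{1/2}n+R^{1/3}\sigma^{2/3}\log^{2/3}n+R\log n\big).
\]
This is the sharp concentration theorem of \cite[Section 2.3.2]{BvH}, which builds on \cite{BBvH}.

\smallskip
By \eqref{basic} and \eqref{lam}, $S=L^{-1/2}\sum_lG_l$, where the matrices
\[
G_l=\frac1n\sum_k\lambda_{k,l}a_{k,l}a_{k,l}^*-\cos\theta\,H
\]
are independent, identically distributed and centered. By (F1), $\|G_l\|\le\max_k|\lambda_{k,l}|+1\prec1$. Put $\hat G_l=PG_lP$, $G=G_1$, and $\Psi(M)=\E[GMG]$ for deterministic $M$.

\begin{lemma}\label{le:cov}
For deterministic $M$, $q$ and $p$, where $p$ has unimodular entries,
\begin{gather}
\E|\tr(MG)|^2\le4\mu\|M\|_F^2,\qquad\E|p^*Gq|^2\le4\|q\|_2^2,\label{c1}\\
\|\Psi(M)\|\le4\max_{s,t}|M_{st}|,\quad\|\E G^2\|\le2+4\mu,\quad\|\E\hat G_1^2-P\|\le13\mu.\label{c2}
\end{gather}
\end{lemma}

\begin{proof}
We first prove \eqref{c1}, the first bound in \eqref{c2}, and
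\begin{equation}\label{c3}
\|\Psi(I)-I-\cos^2\theta\,H\|\le4\mu .
\end{equation}
Write $G=\cos\theta\,G'-\sin\theta\,G''$. Cross terms vanish because $g$ is centered, so it suffices to treat $G'$ and $G''$ separately. Write $d_t=d_1(t)$.

The matrix $G''$ has zero diagonal. Its other entries $d_s\bar d_t\,n^{-1}\sum_kg_{k,1}\omega^{k(s-t)}$ are orthogonal in $L^2$ and have second moment $1/n$. So $\E[G''MG'']$ is diagonal, with entries $n^{-1}\sum_{t\ne s}M_{tt}$. All the claims for $G''$ follow.

For $G'$, summing over $k$ gives
\[
G'_{st}=\sum v_i\bar v_j\,d_sd_j\bar d_t\bar d_i ,
\]
where the sum is over $i,j$ with $s+j=t+i$ and $\{s,j\}\cap\{t,i\}=\emptyset$. Distinct monomials are orthonormal. Each monomial determines the multisets $\{s,j\}$ and $\{t,i\}$, so it arises from at most four quadruples. Hence
\[
\E|\tr(MG')|^2\le4\sum_{s,t}|M_{ts}|^2\varrho(s-t),\qquad\varrho(r)=\sum_j|v_{j+r}|^2|v_j|^2 .
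\]
Since $\varrho\le\mu$ and $\sum_r\varrho(r)=1$, we get \eqref{c1}.

Matching monomials also shows that $\E[G'MG']$ has diagonal entries $\sum_j|v_j|^2\phi_{sj}$ and off-diagonal entries $v_s\bar v_j\phi_{sj}$, where
\[
\phi_{sj}=\sum_{t+i=s+j,\ i\notin\{s,j\}}\big(|v_i|^2M_{tt}+1_{t\ne i}\,\bar v_tv_iM_{ti}\big).
\]
A matrix of this form has norm at most $2\max|\phi_{sj}|$. By the Cauchy--Schwarz inequality, $|\phi_{sj}|\le2\max|M_{st}|$. For $M=I$ we have $|\phi_{sj}-1|\le2\mu$, and $\phi\equiv1$ corresponds to the matrix $I+H$. This proves the claims for $G'$.

The last two bounds in \eqref{c2} follow from \eqref{c3}. For the final one, use $\E\hat G_1^2=P\Psi(P)P$, the bound $\|PHP\|\le\mu$, and the bound $\|\Psi(qq^*)\|\le4\mu$ for unit $q$, which comes from \eqref{c1}.
\end{proof}

\subsection{Proof of Lemma \ref{le:dual}}
Both $\av\lambda^2$ and $(\lambda,g^\circ)$ are averages of $L$ independent variables of bounded variance. Their means tend to $1$ and $-\sin\theta$. By (F2), $\|m^{-1}\A^*\A(H')-H'\|\prec L^{-1/2}$.

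Replace $G_l$ by $G_l1_{\{\|G_l\|\le L^{1/4}\}}$ and recenter. Since $\|G_l\|\prec1$, this changes $S$ by $o(1)$ whp. It increases neither $\sigma$ nor $\nu$. Now apply (F3) with $R=2L^{-1/4}$ and $\nu^2\le4\mu$. By \eqref{c2}, we have $\sigma^2\le2+4\mu$ for $S$ and $\sigma^2\le1+13\mu$ for $PSP$. \qed

\subsection{Exact interpolation}
Let $\pi_l$ be the measure-preserving map that multiplies $d_l(t)$ by $\omega^t$ and replaces $g_{k,l}$ by $g_{k+1,l}$. It sends $a_{k,l}$ to $a_{k+1,l}$. Call a random $r\in\cR$ \emph{admissible} if its entries are polynomials of bounded degree, and each $\pi_l$ sends $r_{k,l}$ to $r_{k+1,l}$ and fixes $r_{k,l'}$ for $l'\ne l$. The vector $\lambda$ is admissible. So is $\A(M^\circ)$, for every Hermitian polynomial matrix $M$ of bounded degree that is fixed by all $\pi_l$. Put $\sigma(r)^2=\E\av r^2$.

\begin{lemma}\label{le:int}
If $r$ is admissible, there is a Hermitian $V$ with zero diagonal such that $\|V\|\prec\sigma(r)\sqrt L/n$ and, whp, $\A(V)=r$.
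\end{lemma}

\begin{proof}
We correct the residual repeatedly, as in the golfing scheme \cite{GKK}, but with the same masks at every step. To make this possible we subtract a conditional mean, much like the Onsager term in message passing.

\emph{Step 1: the Gram operator.} Let $\Gamma=n^{-2}\A\A^*-I$ on $\cR$. Expand $u\in\cR$ as $u_{k,l}=\sum_{s\ne0}c_s(l)\omega^{-ks}$, and put $z_{s,t}=(d_l(t+s)\bar d_l(t))_l\in\C^L$. Then
\[
\|u\|_2^2=n\sum_s\|c_s\|_2^2,\qquad\A^*(u)_{t+s,t}=n\,z_{s,t}^\top c_s .
\]
So $\|\Gamma\|\le\max_{s\ne0}\|n^{-1}\sum_tz_{s,t}z_{s,t}^*-I\|$. Each $z_{s,t}$ is isotropic with squared norm $L$. For fixed $s$, the pairs $\{t,t+s\}$ split into three classes of disjoint pairs, and within a class the $z_{s,t}$ are independent. The matrix Bernstein inequality \cite{Tro} gives $\|\Gamma\|\prec\sqrt{L/n}$.

\emph{Step 2: one correction.} Define the zero-diagonal matrices
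\[
F_l=n^{-2}\sum_kr_{k,l}a_{k,l}a_{k,l}^*,\qquad N=\sum_l\E_lF_l,\qquad V(r)=\sum_lF_l-N .
\]
For a set $A$ with $l\notin A$, let
\[
r^A_{k,l}=\prod_{j\in A}(1-\E_j)\prod_{j\notin A\cup\{l\}}\E_j\;r_{k,l}.
\]
These components are orthogonal, sum to $r_{k,l}$, and vanish when $|A|$ exceeds the degree of $r$. By the symmetry $\pi_l$, the number $\sigma_{l,A}^2=\E|r^A_{k,l}|^2$ does not depend on $k$. Hence $\sum_{l,A}\sigma_{l,A}^2=L\sigma(r)^2$.

Let $F_l^A$ be $F_l$ with $r^A_{k,l}$ in place of $r_{k,l}$. Its eigenvalues are $r^A_{k,l}/n$, so (F1) gives $\|F_l^A\|\prec\sigma_{l,A}/n$. Applying (F2) to $K_B=\sum_{l\in B}(1-\E_l)F_l^{B\setminus\{l\}}$ yields
\[
\|V(r)\|\prec\sigma(r)\sqrt L/n .
\]

\emph{Step 3: the new residual.} The matrix $V(r)$ is fixed by all $\pi_l$. So
\[
r^+=r-\A(V(r))=-\Gamma r+\A(N)
\]
is admissible. Let $Y$ be Hermitian, with zero diagonal, and independent of block $l$. By \eqref{basic}, $\E_l|a_{k,l}^*Ya_{k,l}|^2=\|Y\|_F^2$. Thus
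\[
\ip{\E_lF_l,Y}\le n^{-3/2}\Big(\sum_k\E_lr_{k,l}^2\Big)^{1/2}\|Y\|_F .
\]
Taking $Y=\E_lF_l$ and summing over $l$ gives $\E\|N\|_F^2\le Ln^{-3}m\,\sigma(r)^2$. Moreover, $\av{\A(N)}^2\le n^2(1+\|\Gamma\|)\|N\|_F^2/m$. By (F1) and Step 1, we obtain $\av{r^+}\prec\sqrt{L/n}\,\sigma(r)$. In particular $\sigma(r^+)\le n^{-c/2}\sigma(r)$ for large $n$.

\emph{Step 4: iteration.} After $\lceil2/c\rceil$ corrections the degrees are still bounded, and the residual $r'$ has $\sigma(r')\le\sigma(r)/n$. On the event $\|\Gamma\|\le1/2$, the matrix $V'=n^{-2}\A^*((I+\Gamma)^{-1}r')$ satisfies $\A(V')=r'$. Set $V'=0$ otherwise. Then $\|V'\|_F\le2\|r'\|_2/n\prec\sigma(r)\sqrt L/n$. Take $V$ to be $V'$ plus all the earlier corrections.
\end{proof}

\subsection{Proof of Lemma \ref{le:W}}
The background should sit near the lower edge of the spectrum of $PSP$. We build it from the Hermitian matrices
\[
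Q_0=P,\qquad Q_j=L^{-j/2}\sum_{l_1,\dots,l_j\text{ distinct}}\hat G_{l_1}\cdots\hat G_{l_j}.
\]
They are finite analogues of the Wick powers of a semicircular variable \cite{BS}. By (F2), $\|Q_j\|\prec1$ for each fixed $j$.

\emph{Step 1: a Chebyshev recursion.} Let $U_0=1$, $U_1=x$ and $U_{j+1}=xU_j-U_{j-1}$. These polynomials are orthonormal for the semicircle law on $[-2,2]$. We claim that
\begin{equation}\label{cheb}
\|Q_j-U_j(Q_1)P\|\prec n^{-c/2}.
\end{equation}
For $j\ge1$ we have
\[
Q_1Q_j-Q_{j+1}=L^{-(j+1)/2}\sum_{i=1}^j\ \sum_{l_1,\dots,l_j\text{ distinct}}\hat G_{l_i}M\hat G_{l_i}\hat G_{l_{i+1}}\cdots\hat G_{l_j},
\]
where $M=\hat G_{l_1}\cdots\hat G_{l_{i-1}}$, with $M=P$ if $i=1$. Split each term by $1=(1-\E_{l_i})+\E_{l_i}$. By (F2), the centered parts contribute $\prec L^{-1/2}$.

In the other parts, $\hat G_{l_i}M\hat G_{l_i}$ becomes $P\Psi(M)P$, and the sum over $l_i$ gives a factor $L-j+1$. For $i=1$ the result is $\frac{L-j+1}L(\E\hat G_1^2)Q_{j-1}$. By \eqref{c2}, it differs from $Q_{j-1}$ by $\prec\mu+1/L$.

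For $i\ge2$, each entry of $M$ has the form $(Pe_s)^*G_{l_1}q$, where $q$ is independent of block $l_1$ and $\|q\|_2\prec1$. By \eqref{c1} and (F1), these entries are $\prec\sqrt\mu$. So $\|\Psi(M)\|\prec\sqrt\mu$ by \eqref{c2}. The terms are centered in each of the remaining $j-1$ blocks, so by (F2) they contribute $\prec\sqrt\mu$.

Thus $\|Q_1Q_j-Q_{j+1}-Q_{j-1}\|\prec n^{-c/2}$, and \eqref{cheb} follows by induction.

\emph{Step 2: the patterns of $Q_j$.} Let $a=a_{k,l}$. We claim that
\begin{equation}\label{pat}
a^*Q_1a-n\lambda_{k,l}/\sqrt L\prec\sqrt n,\qquad a^*Q_ja\prec\sqrt n\quad(j\ge2).
\end{equation}
Note that $\|a-Pa\|_2\prec1$. If $l_1\ne l$, then $a^*\hat G_{l_1}\cdots\hat G_{l_j}a=(Pa)^*G_{l_1}q$, where $a$ and $q$ are independent of block $l_1$ and $\|q\|_2\prec\sqrt n$. Write $Pa=a-(a-Pa)$ and use both bounds in \eqref{c1}. They show that this term has second moment at most $n^{1+o(1)}$. If $l_1=l$ and $j\ge2$, then $l_j\ne l$, and the same argument applies to the conjugate.

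Terms with different index sets are orthogonal, since some block other than $l$ occurs in exactly one of the two. With (F1), this accounts for everything in \eqref{pat} except the term $j=1$, $l_1=l$. For that term, $a^*G_la=n\lambda_{k,l}-\cos\theta\,a^*Ha$ and $a^*(\hat G_l-G_l)a\prec\sqrt n$. This proves \eqref{pat}.

\emph{Step 3: the construction.} Let $f$ be the multiple of $1+(2-x)^{2D}$ that has integral one under the semicircle law. Expand it as $f=1+\sum_{j=1}^{2D}c_jU_j$. The coefficient $c_1$ is the integral of $xf$, and it tends to $-2$ as $D\to\infty$. Fix $D$ with $-c_1>2/(1+\delta)$, and let $f_0=\min_{\R}f\in(0,1]$. Put
\[
W_0=\frac{\sqrt L}{|c_1|n}\Big(I+\sum_{j=1}^{2D}c_jQ_j\Big).
\]
By \eqref{cheb}, the bracket equals $(I-P)+f(Q_1)P+o(1)$ whp. So it is $\succeq(f_0/2)I$.

By \eqref{pat}, every entry of $\A(W_0)+\lambda-(\sqrt L/|c_1|)\one$ is $\prec\sqrt{L/n}$. Averaging gives $\tr W_0=\sqrt L/|c_1|+o(1)$ whp. It also shows that the admissible vector $r=\A(W_0^\circ)+\lambda$ has $\sigma(r)\le n^{-c/2}$ for large $n$.

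Lemma \ref{le:int} now provides, whp, a zero-diagonal $V$ with $\A(V)=r$ and $\|V\|=o(\sqrt L/n)$. Then $W=W_0-V$ is positive semidefinite and satisfies $\A(W^\circ)=-\lambda$. Its trace is that of $W_0$, and $\|W\|\prec\sqrt L/n$. \qed

\end{document}
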